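\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\AVAR}{\textup{AV@R}}
\newcommand{\tail}{\mathfrak{A}^{ij}_{\varepsilon}}
\newcommand{\risk}{\mathcal{A}^{ij}_{\varepsilon}}
\newcommand{\ts}{\tilde{\sigma}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\newcommand{\proofof}[1]{\medskip\noindent\underline{\textbf{Proof of #1:}}}

\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\title{\LARGE \bf A Short Proof of the Fundamental Limit on Cascading Risk in Time-Delay Consensus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the lower bound of Liu, Pandey, Somarakis, and Motee on the best achievable risk of cascading failure. The setting is a stable linear consensus network in steady state, with a connected undirected graph, a uniform time-delay, independent noise of equal intensity at all agents, and one observed agent. The proof estimates a single quantity: the variance of the part of one agent's deviation that is independent of the observed agent. This yields all three cases of the original theorem without an upper bound on the covariance or an optimization over its entries. For three or more agents, it also improves the bound on the Average Value-at-Risk for positively correlated pairs and gives a positive bound for negatively correlated pairs. A separate construction shows that the bound for nonnegatively correlated pairs is the exact infimum over all stable weighted graphs when the observation is exact.
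\end{abstract}

\section{Introduction}

Consensus protocols let a team of agents agree on a common quantity, such as a meeting time, by exchanging information with their neighbors. Noise keeps the agreement from being exact. Without delay, stronger feedback makes the disagreement as small as desired. With delay, strong feedback destabilizes the network, and some disagreement remains for every choice of gains \cite{hunt,somarakis}.

A designer also needs to know what happens to the rest of the team after one agent has failed. This leads to the question: \emph{Given the deviation of one agent, how small can the choice of graph make the risk at another?} Liu, Pandey, Somarakis, and Motee \cite[Theorem~5]{liu} answer it with a lower bound, based on the Average Value-at-Risk ($\AVAR$), that depends on the graph only through the sign of the covariance of the two agents.

In this paper, we derive their theorem from two observations. The delay puts a floor under the variance of every linear combination of the deviations, and hence under the variance of the residual left after regressing one agent on the other. Observing the second agent only shifts this residual, and a shift cannot reduce its two-sided tail risk.

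\textit{Our Contributions:} For stable networks of at least three agents, one of which is observed:
\begin{itemize}
\item We prove a stronger form of \cite[Theorem~5]{liu} (Theorem~\ref{thm:main}) and read off the original statement (Corollary~\ref{cor:original}). The argument consists of the two inequalities \eqref{eq:step1} and \eqref{eq:step2}.
\item For exact observations, we determine the infimum of the risk over all stable weighted graphs (Theorem~\ref{thm:tight}). This supplement is not used to prove the lower bound.
\end{itemize}

\noindent\textit{Relation to Prior Work:}
The only earlier proof known to us is the one in \cite{liu}, which follows a related study of vehicle platoons \cite{platoon}. It first bounds the two marginal variances from above and below through a trace inequality; the upper bound requires a margin from the stability boundary. It then replaces the risk by a one-sided surrogate, shows that the surrogate is concave in the covariance, and minimizes it over a three-parameter set, with a separate analysis for each sign. Bounding the conditional variance directly removes all of these steps.

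The individual tools are known. The variance of a scalar delayed mode, and the method by which we compute it, go back to K\"uchler and Mensch \cite{kuchler}. Its minimum underlies the limits on unconditional fluctuations in \cite{hunt,somarakis,ghaedsharaf}. Extreme eigenvalues of the covariance are used to bound other measures of cascading risk in \cite{pandey23,pandey25}. Lemma~\ref{lem:tail} is a standard description of $\AVAR$ \cite{follmer}, and the principle that shifting a centered Gaussian enlarges its two-sided tails is the scalar case of Anderson's inequality \cite{anderson}. What we add is the application of the variance floor to the regression residual.

Complete proofs, including those of the two known lemmas, are collected in the appendix. No result of \cite{liu} is assumed.

\section{Mathematical Notation}

The vectors $\bm e_1,\dots,\bm e_n$ form the standard basis of $\R^n$, their sum is $\bm 1_n$, and $M_n=I_n-\frac1n\bm 1_n\bm 1_n^\top$. We write $A\succeq B$ when $A-B$ is positive semidefinite. All graphs are connected and undirected, with nonnegative weights. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $\bm q_1=\bm 1_n/\sqrt n,\bm q_2,\dots,\bm q_n$, so that $M_n=\sum_{k\ge2}\bm q_k\bm q_k^\top$.

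For $Z\sim\N(0,1)$ and $\varepsilon\in(0,1)$, define $z_\varepsilon$ by $\Pro(Z>z_\varepsilon)=\varepsilon$, and let
\[
\kappa_\varepsilon:=\E[Z\mid Z>z_\varepsilon]
=\frac{e^{-z_\varepsilon^2/2}}{\sqrt{2\pi}\,\varepsilon}.
\]
Since $z_\varepsilon=-\sqrt2\,\erf^{-1}(2\varepsilon-1)$, this is the constant $\kappa_\varepsilon$ of \cite{liu}. Raising the threshold raises the conditional mean, so $\kappa_{\varepsilon/2}>\kappa_\varepsilon$.

\section{Problem Statement}

As in \cite{liu}, the states of $n$ agents obey
\begin{equation}\label{eq:dyn}
\mathrm d\bm x_t=-L\,\bm x_{t-\tau}\,\mathrm dt+b\,\mathrm d\bm w_t,
\end{equation}
where $b,\tau>0$, the process $\bm w_t$ is a standard Brownian motion in $\R^n$, and the initial function is deterministic and continuous. The deviations from the network average are $\bm y_t=M_n\bm x_t$, and $\bar{\bm y}$ denotes their limit in distribution.

\begin{assumption}\label{asp:stable}
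The network is stable, that is, $\lambda_n\tau<\pi/2$.
\end{assumption}

Fix two agents $i\ne j$. An \emph{observation} of agent $i$ is either a snapshot $\bar y_i=y_f$ with $y_f\in\R$, or range information $|\bar y_i|>a$ with $a\ge0$. The \emph{problem} is to bound the risk at agent $j$ from below, given the observation, uniformly over all graphs that satisfy Assumption~\ref{asp:stable}.

We take $n\ge3$ throughout. This loses nothing from \cite[Theorem~5]{liu}. If $n=2$, then $\bar y_j=-\bar y_i$, the covariance is negative, and that theorem asserts only that the risk is nonnegative. Its bounds are also zero when $b=0$.

\section{Preliminary Results}

\subsection{Steady-State Statistics of Observables}

On $(0,\pi/2)$, consider the positive function
\[
f(x):=\frac{\cos x}{2x(1-\sin x)}.
\]
It tends to infinity at both ends, and $(\log f)'=1/\cos x-1/x$. Its minimum $\underline f\approx1.5319$ is therefore attained at the solution $x_*\approx0.739$ of $x=\cos x$. Put
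\[
s^2:=b^2\tau\underline f,\qquad
\sigma_{\min}:=s\sqrt{\tfrac{n-1}{n}}.
\]

\begin{lemma}\label{lem:cov}
Under Assumption~\ref{asp:stable}, $\bar{\bm y}\sim\N(0,\Sigma)$ with
\begin{equation}\label{eq:floor}
\Sigma=b^2\tau\sum_{k=2}^n f(\lambda_k\tau)\,\bm q_k\bm q_k^\top
\;\succeq\; s^2M_n .
\end{equation}
\end{lemma}

The entries of $\Sigma$ are denoted by $\sigma_{ij}$, with $\sigma_i^2=\sigma_{ii}>0$.

\subsection{Risk Measures}

Fix $\varepsilon\in(0,1)$. For an integrable random variable $X$ with a continuous distribution function, let
\begin{align*}
\mathfrak R_\varepsilon&:=\inf\{z:\Pro(X>z)<\varepsilon\},\\
\AVAR_\varepsilon(X)&:=\E[X\mid X>\mathfrak R_\varepsilon].
\end{align*}
Any event of probability $\varepsilon$ gives a lower bound on this quantity.

\begin{lemma}\label{lem:tail}
For such $X$,
\[
\AVAR_\varepsilon(X)=\max\big\{\E[X\mid F]:\Pro(F)=\varepsilon\big\}.
\]
\end{lemma}

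Let $\tail$ be the $\AVAR_\varepsilon$ of $|\bar y_j|$ under the conditional law given the observation. For a tolerance $c>0$ and a parameter $\alpha>1$, the \emph{risk of cascading failure} of \cite{liu} is $\risk:=\Gamma(\tail)$, where
\[
\Gamma(x):=\begin{cases}
0&\text{if } x\le c/\alpha,\\[2pt]
\dfrac{\alpha x-c}{c-x}&\text{if } c/\alpha<x<c,\\[6pt]
\infty&\text{if } x\ge c.
\end{cases}
\]
The map $\Gamma:\R\to[0,\infty]$ is nondecreasing and continuous. Lower bounds and infima for $\tail$ thus carry over to $\risk$.

\section{Time-Delay Induced Fundamental Limits}

\subsection{Lower Bound on the Best Achievable Risk}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $n\ge3$ and let the network \eqref{eq:dyn} satisfy Assumption~\ref{asp:stable}. For every observation of agent $i$ and every $j\ne i$,
\[
\tail\;\ge\;
\begin{cases}
\kappa_{\varepsilon/2}\,\sigma_{\min}&\text{if }\sigma_{ij}\ge0,\\[4pt]
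\kappa_{\varepsilon/2}\,s\sqrt{\frac{n-2}{n-1}}&\text{if }\sigma_{ij}<0.
\end{cases}
\]
\end{theorem}

The sign of the covariance enters in one place. With $\beta=\sigma_{ij}/\sigma_i^2$, the floor \eqref{eq:floor} gives the residual $\bar y_j-\beta\bar y_i$ a variance of at least $s^2p(\beta)$, where
\begin{equation}\label{eq:p}
\begin{aligned}
p(\beta)&:=(\bm e_j-\beta\bm e_i)^\top M_n(\bm e_j-\beta\bm e_i)\\
&\phantom{:}=1+\beta^2-\frac{(1-\beta)^2}{n}\\
&\phantom{:}=\frac{n-2}{n-1}+\frac{n-1}{n}\Big(\beta+\frac1{n-1}\Big)^2 .
\end{aligned}
\end{equation}
This quadratic is always at least $\frac{n-2}{n-1}$, and for $\beta\ge0$ it is at least $p(0)=\frac{n-1}{n}$.

Weakening the constants gives the theorem of Liu et al.

\begin{corollary}[{\cite[Theorem~5]{liu}}]\label{cor:original}
Let $\bar S=[10^{-3},\frac\pi2-10^{-3}]$ and $\bar f=\sup_{\bar S}f$. Assume that $\lambda_k\tau\in\bar S$ for $k=2,\dots,n$ and that $\bar y_i=y_f$ is observed.

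\noindent\textbf{Case 1:} If $\sigma_{ij}>0$, then
\[
\risk\ge\Gamma\Big(\min\Big\{\kappa_\varepsilon\sigma_{\min},\,
\sqrt{\underline f/\bar f}\;y_f\Big\}\Big).
\]
\noindent\textbf{Case 2:} If $\sigma_{ij}<0$, then $\risk\ge0$.

\smallskip
\noindent\textbf{Case 3:} If $\sigma_{ij}=0$, then $\risk\ge\Gamma(\kappa_{\varepsilon/2}\,\sigma_{\min})$.
\end{corollary}

Theorem~\ref{thm:main} shows that the bound of Case~3 also holds in Case~1, and that neither $\bar S$ nor $\bar f$ is needed.

\subsection{Tightness over Weighted Graphs}

For snapshots, the quadratic $p$ also determines the best achievable risk. Let $J:=[-\frac1{n-1},0]$ and $Z\sim\N(0,1)$.

\begin{theorem}\label{thm:tight}
Fix $n\ge3$, $b$, $\tau$, $\varepsilon$, agents $i\neq j$, and a snapshot $\bar y_i=y_f$. Over all weighted graphs that satisfy Assumption~\ref{asp:stable},
\begin{equation}\label{eq:exact}
\inf\tail=\min_{\beta\in J}\,
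\AVAR_\varepsilon\Big(\big|\beta y_f+s\sqrt{p(\beta)}\,Z\big|\Big).
\end{equation}
Over those with $\sigma_{ij}>0$, and also over those with $\sigma_{ij}=0$, the infimum equals $\kappa_{\varepsilon/2}\,\sigma_{\min}$.
\end{theorem}

The graphs used in the proof have one eigenvalue that approaches the stability boundary. We do not claim the same infima for unweighted graphs or under the restriction $\lambda_k\tau\in\bar S$.

\section{Case Study}

Table~\ref{tab:bounds} evaluates the bounds at the parameters of the random-graph experiment in \cite{liu}: $n=20$, $b=0.01$, $\tau=0.05$, $\varepsilon=0.1$, $y_f=4$, $c=2$, and $\alpha=10^4$. Here $s\approx2.7676\times10^{-3}$, $\kappa_{0.1}\approx1.7550$, and $\kappa_{0.05}\approx2.0627$. The largest gain is for negatively correlated pairs. In particular, a target risk of $26$ is infeasible for every stable graph, whatever the sign of the covariance.

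\begin{table}[h]
\centering
\caption{Lower bounds on $\risk$, rounded to two decimals.}
\label{tab:bounds}
\begin{tabular}{lccc}
\toprule
&$\sigma_{ij}>0$&$\sigma_{ij}=0$&$\sigma_{ij}<0$\\
\midrule
\cite[Theorem~5]{liu}&22.72&26.90&0\\
Theorem~\ref{thm:main}&26.90&26.90&26.86\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

In a stable time-delay consensus network with at least three agents, observing one agent leaves every other agent with a Gaussian residual whose variance cannot be made arbitrarily small by the choice of graph. This fact implies the lower bound of \cite{liu} and strengthens it. For snapshots, it also identifies the infimum of the risk over all stable weighted graphs. Finding the optimum under a prescribed stability margin or a limited number of links is a natural next problem.

\begin{thebibliography}{12}

\bibitem{liu} G. Liu, V. Pandey, C. Somarakis, and N. Motee, ``Incremental risk assessment for cascading failures in large-scale multi-agent systems,'' arXiv:2604.06024, 2026.

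\bibitem{hunt} D. Hunt, G. Korniss, and B. K. Szymanski, ``Network synchronization in a noisy environment with time delays: Fundamental limits and trade-offs,'' \emph{Phys. Rev. Lett.}, vol.~105, 068701, 2010.

\bibitem{somarakis} C. Somarakis, Y. Ghaedsharaf, and N. Motee, ``Time-delay origins of fundamental tradeoffs between risk of large fluctuations and network connectivity,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~9, 2019.

\bibitem{platoon} G. Liu, C. Somarakis, and N. Motee, ``Risk of cascading collisions in network of vehicles with delayed communication,'' \emph{IEEE Trans. Autom. Control}, 2025; arXiv:2312.17147.

\bibitem{kuchler} U. K\"uchler and B. Mensch, ``Langevin's stochastic differential equation extended by a time-delayed term,'' \emph{Stochastics Stochastics Rep.}, vol.~40, pp.~23--42, 1992.

\bibitem{ghaedsharaf} Y. Ghaedsharaf, M. Siami, C. Somarakis, and N. Motee, ``Performance improvement in noisy linear consensus networks with time-delay,'' arXiv:1810.08287, 2018.

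\bibitem{pandey23} V. Pandey, G. Liu, A. Amini, and N. Motee, ``Quantification of distributionally robust risk of cascade of failures in platoon of vehicles,'' in \emph{Proc. 62nd IEEE Conf. Decision and Control}, 2023, pp.~7401--7406.

\bibitem{pandey25} V. Pandey and N. Motee, ``Distributionally robust cascading risk in multi-agent rendezvous: Extended analysis of parameter-induced ambiguity,'' arXiv:2511.20914, 2025.

\bibitem{follmer} H. F\"ollmer and A. Schied, \emph{Stochastic Finance}. De Gruyter, 2016.

\bibitem{anderson} T. W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, pp.~170--176, 1955.

\bibitem{hale} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\end{thebibliography}

\appendix

\proofof{Lemma~\ref{lem:cov}}
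We use the classical stability criterion \cite{hale}: if $0<\lambda\tau<\pi/2$, then all solutions of $r'(t)=-\lambda r(t-\tau)$ decay exponentially. This includes the fundamental solution $r$, for which $r(0)=1$ and $r(t)=0$ for $t<0$.

For $k\ge2$, the mode $\bm q_k^\top\bm x_t$ solves this equation with $\lambda=\lambda_k$ and added noise $b\,\mathrm d(\bm q_k^\top\bm w_t)$. By variation of constants, it equals a decaying deterministic term plus $b\int_0^t r(t-\xi)\,\mathrm d(\bm q_k^\top\bm w_\xi)$. The modes are therefore independent and Gaussian, with limit laws $\N(0,b^2K(0))$, where
\[
K(t):=\int_\R r(\xi)\,r(\xi+t)\,\mathrm d\xi
\]
is continuous and even. On $[0,\tau]$, differentiation under the integral (one-sided at $0$) gives
\[
K'(t)=-\lambda K(\tau-t),\qquad K'(0)=\int_0^\infty rr'=-\tfrac12 .
\]
Differentiating again yields $K''=-\lambda^2K$, so on this interval
\[
K(t)=K(0)\cos\lambda t-\frac{\sin\lambda t}{2\lambda}.
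\]
The relation $K'(\tau)=-\lambda K(0)$ now reads $\lambda K(0)(1-\sin\lambda\tau)=\frac12\cos\lambda\tau$, that is, $K(0)=\tau f(\lambda\tau)$. Since $\bm y_t=\sum_{k\ge2}(\bm q_k^\top\bm x_t)\bm q_k$, the formula for $\Sigma$ follows. The inequality holds because $f\ge\underline f$. \hfill$\square$

\proofof{Lemma~\ref{lem:tail}}
By continuity, the event $T=\{X>\mathfrak R_\varepsilon\}$ has probability $\varepsilon$. For any event $F$, we have $(X-\mathfrak R_\varepsilon)\mathbf 1_F\le(X-\mathfrak R_\varepsilon)\mathbf 1_T$ pointwise. If $\Pro(F)=\varepsilon$, taking expectations gives $\E[X\mid F]\le\E[X\mid T]$. \hfill$\square$

\proofof{Theorem~\ref{thm:main}}
Let $\beta=\sigma_{ij}/\sigma_i^2$. By \eqref{eq:floor} and \eqref{eq:p}, the residual $\bar y_j-\beta\bar y_i$ has variance
\begin{equation}\label{eq:step1}
\ts^2=(\bm e_j-\beta\bm e_i)^\top\Sigma\,(\bm e_j-\beta\bm e_i)\ge s^2p(\beta)>0 .
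\end{equation}
The residual is uncorrelated with $\bar y_i$, and the two are jointly Gaussian. Hence $\bar y_j=\beta\bar y_i+\ts Z$ with $Z\sim\N(0,1)$ independent of $\bar y_i$. This remains true under the conditional law given the observation, which we use from here on. In particular, $\bar y_j$ has a density.

Apply Lemma~\ref{lem:tail} with the event $F=\{|Z|>z_{\varepsilon/2}\}$. Given $F$, the sign of $Z$ has mean zero and is independent of $\bar y_i$. Therefore
\begin{equation}\label{eq:step2}
\begin{aligned}
\tail&\ge\E\big[\,|\bar y_j|\,\big|\,F\big]
\ge\E\big[\sgn(Z)\,(\beta\bar y_i+\ts Z)\,\big|\,F\big]\\
&=\ts\,\E\big[\,|Z|\,\big|\,F\big]=\kappa_{\varepsilon/2}\,\ts .
\end{aligned}
\end{equation}
Thus $\tail\ge\kappa_{\varepsilon/2}\,s\sqrt{p(\beta)}$. By \eqref{eq:p}, $p(\beta)\ge\frac{n-2}{n-1}$ always, and $p(\beta)\ge\frac{n-1}{n}$ when $\sigma_{ij}\ge0$. \hfill$\square$

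\proofof{Corollary~\ref{cor:original}}
The hypothesis implies Assumption~\ref{asp:stable}. Cases~1 and~3 follow from Theorem~\ref{thm:main}, because $\kappa_{\varepsilon/2}>\kappa_\varepsilon$ and $\Gamma$ is nondecreasing. Case~2 holds because $\Gamma\ge0$. \hfill$\square$

\proofof{Theorem~\ref{thm:tight}}
For $(\mu,\sigma)\in\R^2$, define
\[
\Phi(\mu,\sigma):=\max_{\Pro(F)=\varepsilon}\E\big[\,|\mu+\sigma Z|\,\big|\,F\big].
\]
By Lemma~\ref{lem:tail}, this is $\AVAR_\varepsilon(|\mu+\sigma Z|)$ when $\sigma\ne0$. The function $\Phi$ is finite and convex, hence continuous. By the symmetry of $Z$ it is even in each argument, so it is nondecreasing in $|\mu|$ and in $|\sigma|$.

\emph{Lower bound.} With the notation of \eqref{eq:step1},
\[
\tail=\Phi(\beta y_f,\ts)\ge H(\beta):=\Phi\big(\beta y_f,s\sqrt{p(\beta)}\big).
\]
Moving $\beta$ to the nearest point of $J$ increases neither $|\beta|$ nor $p(\beta)$. Hence $\tail\ge\min_JH$.

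\emph{A family of graphs.} Choose a third agent $k$, and for $t\in\R$ let
\[
\bm u=\bm e_i+t\bm e_j-(1+t)\bm e_k .
\]
Then $\bm 1_n^\top\bm u=0$ and $\|\bm u\|^2\ge3/2$. For $t\in J$, the only product of two distinct coordinates of $\bm u$ that can be positive is
\[
u_ju_k=|t|(1-|t|)\le\frac{n-2}{(n-1)^2}<\frac1n .
\]
So there is an open interval $J'\supset J$ on which all such products are less than $1/n$. Let $\lambda_*=x_*/\tau$. For $t\in J'$ and $\lambda_*<\lambda<\pi/(2\tau)$, put
\[
L=\lambda_*M_n+\frac{\lambda-\lambda_*}{\|\bm u\|^2}\,\bm u\bm u^\top .
\]
Since $x_*>\pi/5$, we have $\lambda-\lambda_*<\frac32\lambda_*$. The coefficient of $\bm u\bm u^\top$ thus lies in $(0,\lambda_*)$, and all off-diagonal entries of $L$ are negative. As $L\bm 1_n=0$, the matrix $L$ is the Laplacian of a weighted complete graph. Its nonzero eigenvalues are $\lambda_*$ and $\lambda$, so Assumption~\ref{asp:stable} holds, and Lemma~\ref{lem:cov} gives
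\[
\Sigma=s^2M_n+\eta\,\bm u\bm u^\top,\qquad
\eta=\frac{b^2\tau\,(f(\lambda\tau)-\underline f)}{\|\bm u\|^2}.
\]
For each $t\in J'$, every $\eta>0$ is obtained by a suitable $\lambda$.

\emph{Approaching the bound.} Fix $\beta\in J'$. For large $\eta$, the number
\[
t=\beta+\frac{s^2\,(1+(n-1)\beta)}{n\eta}
\]
belongs to $J'$. The graph with these $t$ and $\eta$ satisfies
\[
\sigma_{ij}=\eta t-\frac{s^2}{n}
=\beta\Big(\eta+\frac{n-1}{n}s^2\Big)=\beta\sigma_i^2 ,
\]
and its residual variance is $\ts^2=s^2p(\beta)+\eta(t-\beta)^2$. The last term vanishes as $\eta\to\infty$, so $\tail\to H(\beta)$. This proves \eqref{eq:exact}.

Taking $\beta=0$, or letting $\beta\downarrow0$, shows that $H(0)=\kappa_{\varepsilon/2}\,\sigma_{\min}$ is approached by graphs with $\sigma_{ij}=0$, or with $\sigma_{ij}>0$, respectively. By Theorem~\ref{thm:main}, neither class contains a smaller value. \hfill$\square$

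\end{document}
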